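\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\D}{\{0,1\}}

\title{Structural Controllability of Boolean Networks With Signs or Targets, and Its Intractability With Both}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A synchronous Boolean control network is structurally controllable if every choice of node dynamics on its network structure is controllable. Zhu, Lu, Azuma and Zheng showed that, when no arc has a known sign and the whole state is to be steered, this happens exactly for disjoint unions of in-trees whose leaves are inputs. This paper removes each of the two restrictions. For the whole state and any set of known signs, a necessary and sufficient criterion is derived. It takes linear time and admits negative feedback cycles. The least control time common to all dynamics is determined whenever one exists; if moreover all signs are known, one input sequence per destination serves all dynamics and all initial states. For unknown signs, an arbitrary target set is structurally controllable if and only if no cycle or constant node reaches it and the paths from any one vertex to it have pairwise different lengths. With signs and targets together, the problem is coNEXP-complete, already for acyclic structures with only activating arcs and two targets, so no polynomial-time criterion exists. For every fixed in-degree bound $d\ge2$ it is PSPACE-complete, and $\Pi_2^p$-complete on acyclic structures. A polynomial-time criterion covering both signs and targets is obtained for a stronger property, in which the control time is prescribed and the dynamics may switch in a way known to the controller.
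\end{abstract}

\section{Introduction}
Boolean networks were introduced by Kauffman \cite{kauffman} as models of gene regulation. A Boolean control network (\texttt{BCN}) has a set $X$ of $n$ state nodes and a set $U$ of input vertices, called generators. It evolves by
\begin{equation}\label{bcn}
x_v(t+1)=f_v\big([z_w(t)]_{w\in N(v)}\big),\qquad v\in X,
\end{equation}
where $N(v)$ is the set of in-neighbors of $v$, and $z_w(t)\in\D$ is the state $x_w(t)$ if $w\in X$ and the input $u_w(t)$ if $w\in U$.

Controlling (\ref{bcn}) is NP-hard \cite{akutsu}. The algebraic controllability tests \cite{cheng,laschov} use matrices of exponential size and need every rule $f_v$. It is therefore natural to ask what the network structure alone guarantees.

\subsection{Motivations and Related Works}
Weiss, Margaliot and Even \cite{weiss} characterized the controllable conjunctive networks by their graphs. Zhu, Lu, Azuma and Zheng \cite{zhu} (see also the journal version \cite{zhutac}) allowed arbitrary rules. Their main theorem \cite[Theorem 1]{zhu} states that all \texttt{BCNs} on a digraph are controllable if and only if the digraph is a disjoint union of in-trees whose leaves are generators. They deduced that this property is equivalent to its fixed-time version. Later work treats structural stabilization \cite{zhustab} and the number of control nodes for particular rules, such as XOR and majority \cite{fok1,fok2}.

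The in-tree criterion has two limitations. First, one often knows whether an interaction is activating or inhibiting, and this knowledge is central to the structural study of steady states \cite{aracena,azuma}. However, ({\bf P1}) {\bf the criterion cannot use any known sign}, and it rejects every feedback loop. Second, one often needs to steer only a few nodes, as in the target control of linear networks \cite{gao}. However, ({\bf P2}) {\bf the criterion applies only to the whole state}, and it rejects every vertex with two out-neighbors.

These limitations lead to a third question: ({\bf P3}) {\bf can one efficient criterion handle signs and targets together?} Bridoux {\em et al.} \cite{bridoux} showed that some questions on the number of fixed points of the networks on a signed digraph are NEXP-complete, and \cite{period} continues this line for periodic behavior. Those results concern networks without inputs. To the best of our knowledge, ({\bf P1})--({\bf P3}) have not been resolved.

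\subsection{Contributions}
Throughout, updates are synchronous and generators may enter the rules in any way.
\begin{itemize}
\item[I.] For ({\bf P1}), Theorem \ref{thm-sign} characterizes structural controllability of the whole state for any set of known signs. It also determines all control times common to all rules. If such a time exists and all signs are known, the input can be chosen without knowing the rules or the initial state.
\item[II.] For ({\bf P2}), Theorem \ref{thm-target} characterizes structural controllability of any target set when no sign is known. Theorem \ref{thm-switch} allows both signs and targets, for prescribed control time and rules that switch in a known way. Each of Theorems \ref{thm-sign} and \ref{thm-target} contains the in-tree criterion.
\item[III.] For time-invariant rules, Theorem \ref{thm-hard} answers ({\bf P3}) negatively, without any complexity assumption. It gives the exact complexity in general and for bounded in-degree.
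\end{itemize}
For time-invariant rules, the resulting classification is as follows.
\begin{center}
\begin{tabular}{l|ll}
 & whole state & arbitrary target set\\ \hline
no known signs & in-trees \cite{zhu} & polynomial time (Theorem \ref{thm-target})\\
known signs allowed & linear time (Theorem \ref{thm-sign}) & coNEXP-complete (Theorem \ref{thm-hard})
\end{tabular}
\end{center}

\subsection{Organization}
Section \ref{sec-pre} gives the model and three elementary tools. Sections \ref{sec-sign}, \ref{sec-target} and \ref{sec-hard} establish contributions I, II and III. Section \ref{sec-ex} contains two examples, and Section \ref{sec-con} concludes. One reduction is placed in the Appendix.

\subsection{Notation and Terminology}
We write $[p,q]$ for $\{p,\dots,q\}$, $\oplus$ for addition modulo two, and $x_T$ for the restriction of $x$ to $T$. A walk may repeat vertices and a path may not. Both are directed, and their length is their number of arcs, possibly zero. A self loop is a cycle. Boolean formulas are built from variables with $\wedge,\vee,\neg$.

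\section{Preliminaries}\label{sec-pre}
\subsection{System Description}
A \emph{structure} $G$ is a digraph on $X\cup U$ with arc set $E\subseteq(X\cup U)\times X$, in which each arc is labeled \emph{activating}, \emph{inhibiting} or \emph{unsigned}. Arcs of the first two kinds are \emph{signed}. Put $|G|=|X|+|U|+|E|$. A state node without in-neighbors is a \emph{constant node}. A cycle is \emph{negative} if all its arcs are signed and an odd number of them are inhibiting.

A rule $f_v$ is \emph{admissible} if it depends on each of its arguments, is nondecreasing in $z_w$ when $(w,v)$ is activating, and is nonincreasing in $z_w$ when $(w,v)$ is inhibiting. An unsigned arc imposes no monotonicity. A \texttt{BCN} is admissible if all its rules are.

\subsection{Structural Concepts}
\begin{definition}
Let $\emptyset\ne T\subseteq X$. A \texttt{BCN} is \emph{$T$-controllable} if, for every initial state and every $y\in\D^T$, some input sequence gives $x_T(\tau)=y$ for some $\tau\ge0$. It is \emph{$T$-controllable at time $\tau$} if this holds with $\tau$ prescribed. Structure $G$ is \emph{structurally $T$-controllable} (at time $\tau$) if every admissible \texttt{BCN} is $T$-controllable (at time $\tau$). When $T=X$, the letter $T$ is omitted.
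\end{definition}

The setting of \cite{zhu} is the case in which $T=X$, all arcs are unsigned, and each generator feeds a single node that has no other in-neighbor.

\subsection{Forcing, $b$-Points and Duality}
\emph{Forcing.} A \emph{sign choice} is a map $\varepsilon:E\to\D$ equal to $0$ on activating arcs and to $1$ on inhibiting arcs. The \emph{literal} of arc $(w,v)$ is $z_w\oplus\varepsilon(w,v)$. At a nonconstant node $v$, the \emph{$1$-gate} is the conjunction of the incoming literals and the \emph{$0$-gate} is their disjunction. The $b$-gate is admissible and satisfies
\begin{equation}\label{gate}
x_v(t+1)=b\ \Longrightarrow\ z_w(t)=b\oplus\varepsilon(w,v)\quad\text{for all }w\in N(v).
\end{equation}
Let $w_k\to\dots\to w_0$ be a path or a cycle. To \emph{force} it to $b$, put $b_0=b$ and $b_{i+1}=b_i\oplus\varepsilon(w_{i+1},w_i)$, and place the $b_i$-gate at $w_i$ for each $i<k$. Then $z_{w_0}(t)=b$ implies $z_{w_i}(t-i)=b_i$ for all $i\le\min\{k,t\}$. This is a signed form of the AND/OR counterexamples of \cite{weiss,zhu}. Rules left unspecified in a counterexample are arbitrary admissible ones.

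\emph{$b$-points.} A vector $a\in\D^{N(v)}$ is a \emph{$b$-point} of $f_v$ if $f_v(a)=b$ and $a_w=b\oplus\varepsilon(w,v)$ for every signed arc $(w,v)$. By monotonicity, any $a$ with $f_v(a)=b$ becomes a $b$-point when its signed coordinates are given these values. So every nonconstant admissible rule has a $0$-point and a $1$-point.

\emph{Duality.} Replacing each $f_v(z)$ by $\neg f_v(\neg z)$ preserves admissibility and complements all trajectories, inputs included. Hence, if some values can be produced in every admissible \texttt{BCN} from every initial state, so can their complements.

\section{Structural Controllability With Known Signs}\label{sec-sign}
This section treats the whole state. Let $R$ be the set of state nodes that no generator reaches, and consider three conditions.
\begin{itemize}
\item[({\bf C1})] Every vertex has out-degree at most one.
\item[({\bf C2})] Every cycle is negative.
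\item[({\bf C3})] $R$ is empty, or is the vertex set of one cycle of length at most two.
\end{itemize}

Suppose that ({\bf C1}) holds and $R=\emptyset$. Then the cycles are disjoint and no arc leaves a cycle. A cycle node is an \emph{entry} if it has an in-neighbor off the cycle, called a \emph{side in-neighbor}. Every cycle has an entry. Let $\ell$ be the greatest length of a path in $G$, and let $h(v)$ be the greatest length of a path that ends at $v$ and uses no cycle arc. For $v$ on a cycle of length $L$, let $v_k$ be the $k$-th predecessor of $v=v_0$ on that cycle. Define
\begin{equation}\label{eta}
\rho(v)=L+\min\{j+h(v_j): 0\le j<L,\ v_j\text{ is an entry}\},
\end{equation}
and let $\eta$ be the largest of $\ell$ and the numbers $\rho(v)$. For $j<L$, the number $j+h(v_j)$ is the length of a path. Hence $\rho(v)\le L+\ell$ and $\eta\le2n$.

\subsection{A Linear-Time Criterion and the Exact Control Time}
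\begin{theorem}\label{thm-sign}
Let $G$ be any structure.
\begin{itemize}
\item[1)] $G$ is structurally controllable if and only if ({\bf C1})--({\bf C3}) hold. This can be tested in time $O(|G|)$.
\item[2)] $G$ is structurally controllable at time $\tau$ if and only if ({\bf C1}) and ({\bf C2}) hold, $R=\emptyset$, and $\tau\ge\eta$.
\item[3)] If the conditions in 2) hold and all arcs are signed, then for each $y\in\D^X$ one input sequence gives $x(\tau)=y$ for every admissible \texttt{BCN} and every initial state.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Step 1: necessity of ({\bf C1})--({\bf C3}).} Suppose that $w$ has distinct out-neighbors $v,v'$. Fix a sign choice, put $b=\varepsilon(w,v)$ and $b'=1\oplus\varepsilon(w,v')$, and use the $b$-gate at $v$ and the $b'$-gate at $v'$. By (\ref{gate}), the values $(x_v,x_{v'})=(b,b')$ never occur at a positive time. So ({\bf C1}) is necessary.

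If a cycle is not negative, some sign choice has even sum on it. Force the cycle to $1$. If all its nodes carry their forced values at time $t+1$, they did so at time $t$. These values are therefore unreachable from any state that does not have them. So ({\bf C2}) is necessary.

Now let $G$ be structurally controllable with $R\ne\emptyset$. There is no constant node, so each node of $R$ has an in-neighbor, and all its in-neighbors lie in $R$. Counting arcs with ({\bf C1}) shows that $R$ is a union of isolated cycles. The state $x_R$ evolves autonomously and must visit all $2^{|R|}$ values. An isolated negative cycle of length $L$ returns to its state after $2L$ steps. Thus $2^L\le2L$, so $L\le2$. Then $x_R$ returns after four steps, so $|R|\le2$. Two self loops are impossible, because $x_R$ would return after two steps. This proves ({\bf C3}). If $\tau$ is prescribed, then $R=\emptyset$ is necessary, since $x_R(\tau)$ does not depend on the inputs.

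\textbf{Step 2: construction of the input.} Assume ({\bf C1}), ({\bf C2}), $R=\emptyset$ and $\tau\ge\eta$. Fix an admissible \texttt{BCN}, an initial state and a destination $y$.

At an entry $v$, let $p$ denote the literal of the incoming cycle arc. Say that $v$ \emph{can reset to $b$} if some values of its side in-neighbors give $f_v=b$ for both values of $p$. Since $f_v$ is nondecreasing in $p$,
\begin{equation}\label{pass}
\text{if $v$ cannot reset to $b$, then $p=\neg b$ implies $f_v=\neg b$.}
\end{equation}
Every entry can reset to at least one value. Otherwise (\ref{pass}) would give $f_v=p$, whereas $f_v$ depends on a side in-neighbor.

For each $v\in X$ and each $b$, fix a $b$-point $a^{v,b}$ of $f_v$. If $v$ is an entry that can reset to $b$, choose it so that its side coordinates perform the reset; this is possible by monotonicity. Put $\xi(v,0)=y_v$ for $v\in X$. Whenever $\xi(v,k)=b$ is defined and $w\in N(v)$, put $\xi(w,k+1)=a^{v,b}_w$. By ({\bf C1}), no value is defined twice. Apply the input
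\begin{equation}\label{input}
u_w(\tau-k)=\xi(w,k),\qquad w\in U,\ k\in[1,\tau],
\end{equation}
with $0$ wherever $\xi$ is undefined.

Call a defined pair $(v,k)$ with $k\le\tau$ \emph{correct} if $z_v(\tau-k)=\xi(v,k)$. For $v$ off the cycles, induction on $h(v)$ shows that $(v,k)$ is correct whenever $k+h(v)\le\tau$. In particular, $x_v(\tau)=y_v$ for all state nodes off the cycles.

Let $v$ lie on a cycle of length $L$, and put $b_k=\xi(v_k,k)$. By ({\bf C2}), $b_{k+L}=\neg b_k$. Say that step $k<\tau$ \emph{passes} if correctness of $(v_{k+1},k+1)$ implies correctness of $(v_k,k)$. If $v_k$ is not an entry, step $k$ passes. If $v_k$ is an entry and $k+h(v_k)\le\tau$, then $(w,k+1)$ is correct for every side in-neighbor $w$. In that case step $k$ passes, and $(v_k,k)$ is correct unconditionally if $v_k$ can reset to $b_k$. Since $\tau\ge\ell$, this applies to every entry $v_k$ with $k<L$. There are two cases.
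\begin{itemize}
\item Some entry $v_k$ with $k<L$ can reset to $b_k$. Then $(v_k,k)$ is correct, and so is $(v,0)$.
\item No such entry exists. By (\ref{pass}), every step $k\in[L,2L-1]$ with $k<\tau$ passes, whatever the side values are. Let $j$ attain the minimum in (\ref{eta}). The entry $v_{j+L}=v_j$ can reset to $\neg b_j=b_{j+L}$, and $j+L+h(v_j)=\rho(v)\le\tau$. Hence $(v_{j+L},j+L)$ is correct, and so is $(v,0)$.
\end{itemize}
Thus $x(\tau)=y$. The input does not depend on the initial state. If all arcs are signed, the $b$-points are determined by $G$, which proves 3).

\textbf{Step 3: no time $\tau<\eta$ works.} If $\tau<\ell$, the last $\tau$ arcs of a longest path form a path that starts at a state node. Force it to $1$, and give its first vertex the initial value opposite to the forced one. Then its last vertex is $0$ at time $\tau$.

Suppose that $\tau<\rho(v)$. Fix a sign choice, and put $b_0=1$ and $b_{k+1}=b_k\oplus\varepsilon(v_{k+1},v_k)$. At each entry $v_j$ with $j<L$, with cycle literal $p$ and side literals $s_i$, use
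\[
p\wedge\bigvee\nolimits_i s_i\quad\text{if }b_j=1,\qquad\qquad p\vee\bigwedge\nolimits_i s_i\quad\text{if }b_j=0.
\]
This rule outputs $b_j$ only if $p=b_j$, and it equals $p$ whenever some side literal equals $b_j$.

Choose a path $P_j$ of length $h(v_j)$ that ends at $v_j$ and has no cycle arc, and let $s$ be the literal of its last arc. Force $P_j-v_j$ to the value that makes $s=\neg b_j$, and give each state node of $P_j-v_j$ the initial value opposite to its forced value. The paths $P_j$ are disjoint by ({\bf C1}), so these choices are consistent. For all inputs, $s=b_j$ at all times $t\le h(v_j)-2$. If $L\le k<\tau$ and $v_k=v_j$, then $\tau-k-1\le h(v_j)-2$ by (\ref{eta}). So $v_k$ copies its cycle literal in the step leading to time $\tau-k$.

It follows that $x_v(\tau)=1$ implies $x_{v_k}(\tau-k)=b_k$ for every $k\le\tau$. The initial value $x_{v_\tau}(0)=\neg b_\tau$ makes this impossible. This completes 2).

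\textbf{Step 4: sufficiency in 1).} Only the case $R\ne\emptyset$ remains. Then $R$ is an isolated negative cycle, with dynamics $a\mapsto\neg a$ or $(a,a')\mapsto(\neg a',a)$. It visits each of its states at arbitrarily late times. By Step 2, the rest of the network can be steered to any state at any sufficiently late time.

Finally, degrees and $R$ can be computed in linear time. Under ({\bf C1}) the cycles are disjoint, so their signs can also be checked in linear time.
\end{proof}

\subsection{Discussions and Comparisons}
\begin{remark}
If all arcs are unsigned, ({\bf C2}) says that $G$ is acyclic, ({\bf C3}) then says that $R=\emptyset$, and $\eta=\ell$. This recovers Theorem 1 and Corollary 1 of \cite{zhu}. The backward assignment off the cycles is the argument of \cite{zhu}; the treatment of cycles is the new part. With signs, structural controllability no longer implies its fixed-time version, and the only cause is an isolated negative cycle of length one or two. The bound $\eta\le2n$ is attained by a negative cycle of length $n$ with one generator.
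\end{remark}

\begin{remark}
Step 1 needs only constants and conjunctions or disjunctions of literals. Part 1) is therefore unchanged if the rules are restricted to any admissible subclass containing these, such as threshold rules.
\end{remark}

\section{Structural Controllability of Target Sets}\label{sec-target}
This section first characterizes a stronger property for all structures. It then shows that, without signs, this property is equivalent to structural $T$-controllability.

\begin{definition}
Structure $G$ is \emph{$T$-controllable under switching at time $\tau$} if the following holds. For every sequence of admissible \texttt{BCNs}, one used at each step, every initial state and every $y\in\D^T$, some input gives $x_T(\tau)=y$. The input may depend on the whole sequence.
\end{definition}

A \emph{$T$-walk} is a walk that ends in $T$. Two $T$-walks are \emph{parallel} if they have the same first vertex and the same length. Parallel $T$-walks are \emph{compatible} if they end at the same node, their numbers of inhibiting arcs have equal parity, and whenever the $i$-th arc of one is unsigned it is also the $i$-th arc of the other. Consider two conditions.
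\begin{itemize}
\item[({\bf T1})] No $T$-walk starts on a cycle or at a constant node.
\item[({\bf T2})] Any two parallel $T$-walks are compatible.
\end{itemize}
Under ({\bf T1}), all $T$-walks are paths. Let $\ell_T\le n$ be their greatest length.

\subsection{A Criterion Under Switching}
\begin{theorem}\label{thm-switch}
A structure is $T$-controllable under switching at time $\tau$ if and only if ({\bf T1}) and ({\bf T2}) hold and $\tau\ge\ell_T$. This can be tested in time $O(n|G|)$.
\end{theorem}
\begin{proof}
[Necessity] Under switching, the gates and the sign choice may change at every step. So any walk of length at most $\tau$ can be forced with respect to its end value at time $\tau$. A $T$-walk of length $\tau$ cannot start at a state node, since we could force it and choose a contradicting initial value. A shorter $T$-walk cannot start at a constant node, since we could choose a contradicting constant. These two facts give ({\bf T1}) and $\tau\ge\ell_T$.

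Let $P,Q$ be incompatible parallel $T$-walks of least length, starting at $w$. By minimality, their first arcs differ. Suppose that they are at different vertices at every later position. Force both, with end values that require opposite values at $w$. These two end values cannot occur together at time $\tau$.

Otherwise, cut $P$ and $Q$ at the first later position where they meet. The remainders are compatible by minimality. Hence the initial segments contain an unsigned arc, or their numbers of inhibiting arcs have different parity. The segments use different arcs at each position. In both cases, the sign choices can thus be made so that the sums of $\varepsilon$ along the segments have different parity. Force the remainder of $P$ to $1$, and continue along both segments, using one gate at the meeting vertex. By (\ref{gate}), the value $1$ at the end of $P$ at time $\tau$ requires both values at $w$ at the same time. So ({\bf T2}) is necessary.

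[Sufficiency] We define $\xi(v,k)$ whenever a $T$-walk of length $k$ starts at $v$. Put $\xi(v,0)=y_v$ for $v\in T$. Let $v$ be a state node with $\xi(v,k)$ defined. By ({\bf T1}) it has an in-neighbor, so $k<\tau$. Choose a $\xi(v,k)$-point $a$ of the rule used at $v$ in the step leading to time $\tau-k$. For each $w\in N(v)$, propose $a_w$ as the value of $\xi(w,k+1)$.

We show by induction on $k$ that the proposals from distinct nodes $v,v'$ agree. Extend $(w,v)$ and $(w,v')$ to $T$-walks $P,Q$ of length $k+1$. By ({\bf T2}), they have the same first unsigned arc at the same position, or have no unsigned arc and the same end. Let $o$ be the tail of that arc or that end, respectively, and let $j$ be the number of arcs after $o$. The first arcs differ, so they are signed and $j\le k$. Apply ({\bf T2}) to $P$ and to the walk that follows $Q$ up to $o$ and $P$ afterwards. It shows that the two segments from $w$ to $o$ have the same parity $\pi$ of inhibiting arcs. Both proposals therefore equal $\xi(o,j)\oplus\pi$.

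Now apply (\ref{input}). Downward induction on $k$ gives $z_v(\tau-k)=\xi(v,k)$ for all defined pairs, so $x_T(\tau)=y$.

[Test] Condition ({\bf T1}) and $\ell_T$ take linear time. For ({\bf T2}), propagate \emph{tags}, each consisting of a symbol and a bit. Give each $(v,0)$ with $v\in T$ its own symbol and bit $0$. For a tagged pair $(v,k)$, the arc $(w,v)$ proposes a tag for $(w,k+1)$: the same tag if it is activating, the tag with its bit flipped if it is inhibiting, and a fresh symbol with bit $0$ if it is unsigned.

Under ({\bf T2}), all proposals agree, by the argument above. Conversely, suppose that they all agree. Then parallel $T$-walks have the same first unsigned arc at the same position, or none and the same end, with equal parity before it. Induction on the remainders gives ({\bf T2}). There are at most $n$ rounds, each of cost $O(|G|)$.
\end{proof}

\subsection{A Criterion for Unknown Signs}
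\begin{theorem}\label{thm-target}
Let all arcs of $G$ be unsigned. The following statements are equivalent:
\begin{itemize}
\item[1)] $G$ is structurally $T$-controllable;
\item[2)] ({\bf T1}) holds, and the $T$-walks starting at any one vertex have pairwise different lengths;
\item[3)] $G$ is structurally $T$-controllable at some time $\tau$.
\end{itemize}
They can be tested in time $O(n|G|)$. When they hold, the least time in 3) is $\ell_T$.
\end{theorem}
\begin{proof}
Without signed arcs, compatible walks are equal. So 2) is the conjunction of ({\bf T1}) and ({\bf T2}), and Theorem \ref{thm-switch} gives $2)\Rightarrow3)$ with $\tau=\ell_T$, as well as the test. Forcing the last $\tau$ arcs of a longest $T$-walk excludes every $\tau<\ell_T$, as in Step 3 above. The implication $3)\Rightarrow1)$ is immediate.

For $1)\Rightarrow2)$, start from the zero state. Give constant nodes the rule $0$, and give every other node the conjunction of its in-neighbors. All nodes reachable from a cycle or a constant node remain $0$. Hence ({\bf T1}) holds.

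Suppose that $P,Q$ are distinct parallel $T$-walks. After deleting their common beginning, they have length $k\ge1$ and start with different arcs $(w,v)$ and $(w,v')$. Change the \texttt{BCN} above by negating $z_w$ in the rule of $v'$. By ({\bf T1}), neither walk returns to $w$. At times $t<k$, the end of $P$ is $0$. At times $t\ge k$, the value $1$ at the end of $P$ requires $z_w(t-k)=1$, and the value $1$ at the end of $Q$ requires $z_w(t-k)=0$. Thus $x_T$ never equals the all-one vector, contradicting 1).
\end{proof}

\begin{remark}
For $T=X$, the length condition says exactly that all out-degrees are at most one, and the in-tree criterion follows again. For smaller $T$, branching is allowed, and vertices that do not reach $T$ are unrestricted. Distinct path lengths also appear in the $k$-walk theory of Gao {\em et al.} \cite{gao} for generic linear dynamics on directed trees. Here the condition is necessary and sufficient on arbitrary digraphs, and it covers every choice of Boolean rules.
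\end{remark}

\section{Complexity Analysis With Both Signs and Targets}\label{sec-hard}
Theorem \ref{thm-switch} gives a sufficient condition for the following problem. This section shows that no efficiently testable condition is both necessary and sufficient.

\begin{problem}\label{prob}
Given a structure $G$ and a target set $T$, decide whether $G$ is structurally $T$-controllable.
\end{problem}

We use three known complete problems, each with a Boolean formula $\Theta$ in its input. All reductions are polynomial-time many-one reductions.

\begin{lemma}[see \cite{bfl} for a), and {\cite[Chs.~4 and 5]{arora}} for b) and c)]\label{lem-known}
\leavevmode
\begin{itemize}
\item[a)] It is NEXP-complete to decide whether some $O:\D^k\to\D$ satisfies $\Theta(\zeta,c_1,c_2,c_3,O(c_1),O(c_2),O(c_3))=1$ for all $\zeta\in\D^l$ and all $c_1,c_2,c_3\in\D^k$.
\item[b)] It is $\Sigma_2^p$-complete to decide whether $\exists y\in\D^k\ \forall\zeta\in\D^l:\Theta(y,\zeta)=1$.
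\item[c)] Given also $c_{\rm in},c_{\rm fin}\in\D^k$, it is PSPACE-complete to decide whether $c_{\rm fin}$ is reachable from $c_{\rm in}$ in the digraph with arcs $\{(c,c'):\Theta(c,c')=1\}$.
\end{itemize}
\end{lemma}

\subsection{Comparison Systems}
A structure cannot specify a circuit. A node whose only in-arc is activating copies its in-neighbor, but a node with exactly two in-arcs, both activating, may be either $\wedge$ or $\vee$. We overcome this by imposing inequalities between nodes, and then show that two targets can test all these inequalities at once.

A \emph{signal} is a function $t\mapsto z_v(t-\delta)$ with a fixed delay $\delta\ge0$. Let $\varphi$ be a formula in signals that uses only binary $\wedge$ and $\vee$. Choose an integer $K$, the \emph{latency}, larger than its depth. The \emph{module} of $\varphi$ has one new node for each connective, with an activating arc to its parent. For each leaf $z_v(t-\delta)$, it has a new activating path from $v$ to the parent of that leaf, of such length that the route from $v$ to the root has length $K+\delta$. For admissible rules and $t$ at least the largest delay, the root at time $t+K$ equals $\varphi(t)$ evaluated with the connectives that the rules select. All delays and latencies below are polynomially bounded.

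\begin{definition}
A \emph{comparison system} is a structure $H$ without unsigned arcs or constant nodes, together with a list of pairs $(\alpha_j,\beta_j)$ of state nodes. It is \emph{solvable} if there are an admissible \texttt{BCN}, an initial state and a time $t_0$ such that
\[
x_{\alpha_j}(t)\le x_{\beta_j}(t)\qquad\text{for all $j$, all $t\ge t_0$ and all inputs.}
\]
A family of signals is \emph{alignable} if, for every admissible \texttt{BCN}, every initial state, every $b\in\D$ and every sufficiently large $t$, some input makes all of them equal to $b$ at time $t$. The system is \emph{regular} if each family $\{x_{\alpha_j},x_{\beta_j}\}$ is alignable.
\end{definition}

\begin{lemma}\label{lem-two}
From a regular comparison system with $r\ge1$ pairs, one can construct in polynomial time a structure $G$ and a set $T$ of two nodes such that $G$ is structurally $T$-controllable if and only if the system is not solvable. All arcs of $G$ are signed, $G$ has as many cycles and inhibiting arcs as $H$, the nodes of $H$ keep their in-degrees, and new nodes have in-degree one or two.
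\end{lemma}
\begin{proof}
Put $M=5r$. Replace each arc of $H$ by a path of $M$ arcs, of which the last keeps the label and the others are activating. Then $x_v(t+M)=f_v([z_w(t)]_{w\in N(v)})$ for the nodes of $H$. The times in each residue class modulo $M$ thus form a copy of one admissible \texttt{BCN} on $H$, and the $M$ copies have independent inputs. This is the slowdown device of synchronous circuit design \cite{leiserson}. The initial states of the copies do not depend on the inputs. They can be given any values through the initial values on the new paths, because no rule is constant.

Add the module, with root $c$ and latency $K$, of
\[
\varphi(t)=\bigwedge_{j=1}^r\kappa_j(t-5j),\qquad
\kappa_j(s)=\big(x_{\alpha_j}(s+1)\wedge x_{\alpha_j}(s+2)\big)\wedge x_{\beta_j}(s).
\]
Add a node $\theta_1$ fed from $c$ by new activating paths of lengths $2$ and $4$, and a node $\theta_2$ fed from $c$ by one of length $3$. Let $T=\{\theta_1,\theta_2\}$. With all formulas evaluated using the selected connectives, for large $t$ we have
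\[
x_T(t+K+3)=\big(\varphi(t-1)\circ\varphi(t+1),\ \varphi(t)\big),\qquad\circ\in\{\wedge,\vee\}.
\]
Put $s_j=t-5j$. These values involve $\kappa_j$ only at $s_j-1,s_j,s_j+1$, and hence involve pair $j$ only in the \emph{block} of times $[s_j-1,s_j+3]$. The $r$ blocks partition an interval of $M$ consecutive times, so all these times belong to different copies.

Suppose that the system is solvable. Use a solution and its initial state in every copy, and let every new connective be $\wedge$. If $\varphi(t-1)=\varphi(t+1)=1$, then $x_{\alpha_j}=1$ at times $s_j,s_j+1,s_j+2$ for all $j$. For large $t$ this gives $x_{\beta_j}(s_j)=1$, and so $\varphi(t)=1$. Thus $x_T\ne(1,0)$ from some time on, for all inputs. From a state reached at that time, $(1,0)$ is unreachable.

Suppose that the system is not solvable. Fix any admissible \texttt{BCN} on $G$ and any initial state. In the copy of residue $0$, there are arbitrarily late times $s$ at which some input gives $(x_{\alpha_j}(s),x_{\beta_j}(s))=(1,0)$ for some $j$. Choose such $s$ and $j$, and put $t=s+5j$. If $s$ is late enough, regularity lets us give, at every other time of every block, any common value to the two nodes of that block's pair. These choices are independent, because they are made in different copies.

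Each $\kappa_i$ occurs once in $\varphi$. So there are constants $b_i$, $i\ne j$, whose substitution for the $\kappa_i$ reduces $\varphi$ to $\kappa_j$. Give pair $i$ the value $b_i$ throughout its block. Give pair $j$ the common values $1,\gamma_1,\gamma_2,1$ at times $s-1,s+1,s+2,s+3$. Let $\circ_1$ and $\circ_2$ be the selected inner and outer connectives of $\kappa_j$. The values of $\kappa_j$ at $s-1,s,s+1$ are
\[
(1\circ_1\gamma_1)\circ_2 1,\qquad(\gamma_1\circ_1\gamma_2)\circ_2 0,\qquad(\gamma_2\circ_1 1)\circ_2\gamma_1 .
\]
They equal $1,0,1$ for the choice
\[
(\gamma_1,\gamma_2)=
\begin{cases}
(1,1)&\text{if }\circ_2=\wedge,\\
(1,0)&\text{if }\circ_2=\vee,\ \circ_1=\wedge,\\
(0,0)&\text{if }\circ_2=\vee,\ \circ_1=\vee.
\end{cases}
\]
Hence $x_T=(1,0)$ is reached. Duality gives $(0,1)$. Giving every pair the value $b$ throughout its block gives $(b,b)$.
\end{proof}

Inequalities can enforce the intended connectives of a module. To \emph{lock} the module, do the following for each connective node $v$ and each of its two in-neighbors $w$. Add a node $w'$ with one activating arc from $w$. Add the pair $(v,w')$ if $v$ is intended to be $\wedge$, and the pair $(w',v)$ if it is intended to be $\vee$. The intended connective satisfies both inequalities at all positive times. Conversely, $x_v(t+1)$ always lies between the values of its two in-neighbors at time $t$. So it has the intended value whenever both inequalities hold at time $t+1$.

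Negations are handled by the standard dual-rail encoding. For a formula $\Psi(s)$, let $\Psi^+(s,s')$ be obtained by pushing all negations to the variables and replacing each $\neg s_i$ by a new variable $s_i'$. A vector $(c,\neg c)$ is called the \emph{code word} of $c$.

\begin{lemma}\label{lem-forbid}
Consider a regular comparison system on $H$, possibly without pairs, and a formula $\Psi$ in an alignable family of signals. By adding generators, two locked modules and one further pair, one obtains a regular system that is solvable if and only if the old system has a solution for which, from some time on, $\Psi$ is false for all inputs.
\end{lemma}
\begin{proof}
Add a generator for each signal $s_i$, and let $s_i'$ be its input. Add locked modules of equal latency for
\[
\Psi^+(s,s')\wedge\bigwedge\nolimits_i(s_i\vee s_i')\qquad\text{and}\qquad\bigvee\nolimits_i(s_i\wedge s_i'),
\]
and add the pair formed by their roots, in this order. The two formulas have values $(1,0)$ exactly when $s'=\neg s$ and $\Psi(s)=1$. The new inputs are free, and the new nodes do not affect $H$. This proves the equivalence.

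If all $s_i(t)$ and $s_i'(t)$ equal $b$, then the value $b$ travels up both modules, whatever connectives are selected. It appears simultaneously at the two nodes of each new pair, after a fixed delay. So the new system is regular.
\end{proof}

\subsection{Exact Complexity}
\begin{theorem}\label{thm-hard}
Let $d\ge2$ be fixed. Problem \ref{prob} is
\begin{itemize}
\item[1)] coNEXP-complete in general;
\item[2)] $\Pi_2^p$-complete for acyclic structures of in-degree at most $d$;
\item[3)] PSPACE-complete for structures of in-degree at most $d$.
\end{itemize}
All lower bounds hold with $|T|=2$. Those in 1) and 2) hold for acyclic structures with only activating arcs. That in 3) holds with one cycle, one inhibiting arc, and all other arcs activating.
\end{theorem}
\begin{proof}
[Upper bounds] To certify a negative answer, guess the truth tables, an initial state and a vector $y$. Admissibility and unreachability of $y$ can be checked in exponential time. For bounded in-degree, the truth tables have polynomial size. All guesses can then be enumerated, and reachability decided, in polynomial space by Savitch's theorem. If $G$ is also acyclic, the state at any time $t\ge n$ is a fixed function of the last $n$ inputs. So only control times $\tau\le n$ are needed, and the property has the form $\forall\exists$ with polynomially many bits.

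[Lower bound in 1)] Take an instance of Lemma \ref{lem-known}a). By adding an unused coordinate, assume that $k\ge2$. Let $H$ have one state node $q$, with activating arcs from $2k$ generators whose input vector is $\omega$. Let it also have $l$ isolated generators with input vector $\zeta$. Let $\Psi(t)$ say that $\omega(t-1),\omega(t-2),\omega(t-3)$ are code words of some $c_1,c_2,c_3$, and that
\[
\Theta\big(\zeta(t),c_1,c_2,c_3,x_q(t),x_q(t-1),x_q(t-2)\big)=0 .
\]
Constant inputs show that these signals are alignable. The formula $\Psi$ is eventually false for all inputs exactly when $O(c)=f_q(c,\neg c)$ solves the instance.

Every function $O$ arises from an admissible $f_q$, namely from a slice function in the sense of \cite{berkowitz}. Let $f_q$ equal $O(c)$ on the code word of $c$, equal $0$ on vectors with fewer than $k$ ones, and equal $1$ elsewhere. This function is nondecreasing. Since $k\ge2$, each coordinate is $1$ in some vector that has exactly $k$ ones and is not a code word. Changing that coordinate changes $f_q$, so $f_q$ depends on all its arguments.

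Lemmas \ref{lem-forbid} and \ref{lem-two} now give an acyclic structure with only activating arcs and two targets. It is structurally $T$-controllable exactly when the instance has no solution.

[Lower bound in 2)] Take an instance of Lemma \ref{lem-known}b). Let $H$ have state nodes $q_1,\dots,q_k$, where $q_i$ has activating arcs from its own two generators, with inputs $p_i,p_i'$. Add isolated generators with input vector $\zeta$. Put
\[
\Psi(t)=\bigwedge\nolimits_i\big(p_i(t-1)\wedge\neg p_i'(t-1)\big)\wedge\neg\Theta\big(x_{q_1}(t),\dots,x_{q_k}(t),\zeta(t)\big).
\]
Constant inputs again give alignability. The values $y_i=f_{q_i}(1,0)$ are arbitrary, and $\Psi$ is eventually false for all inputs exactly when $\Theta(y,\zeta)=1$ for all $\zeta$. Apply Lemmas \ref{lem-forbid} and \ref{lem-two}. The resulting in-degrees are at most two.

The lower bound in 3) is proved in the Appendix.
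\end{proof}

\begin{corollary}
Restrict Problem \ref{prob} to structures whose labels lie in a fixed nonempty subset of \{activating, inhibiting, unsigned\}. It is solvable in polynomial time if this subset is \{unsigned\}. Otherwise it is coNEXP-complete and has no polynomial-time algorithm.
\end{corollary}
\begin{proof}
By Theorems \ref{thm-target} and \ref{thm-hard}, it remains to prove hardness when all arcs are inhibiting. In the structure built for 1), replace each arc by two inhibiting arcs in series. The admissible \texttt{BCNs} of the new structure consist of two interleaved copies of an admissible \texttt{BCN} of the old one, with arbitrary initial states. This preserves structural $T$-controllability. Finally, ${\rm P}\subsetneq{\rm EXP}\subseteq{\rm coNEXP}$ by the time hierarchy theorem.
\end{proof}

\section{Examples}\label{sec-ex}
\subsection{A Negative Feedback Loop}
Let $u\to v_1$ and $v_1\to v_2$ be activating, and let $v_2\to v_1$ be inhibiting. The in-tree criterion rejects this digraph, but ({\bf C1}) and ({\bf C2}) hold and $R=\emptyset$. Here $\ell=2$, $\rho(v_1)=3$ and $\rho(v_2)=4$, so $\eta=4$. Formula (\ref{input}) gives
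\[
\big(u(0),u(1),u(2),u(3)\big)=(\neg y_2,\ \neg y_1,\ y_2,\ y_1).
\]
This input produces $x(4)=(y_1,y_2)$ from every initial state, whether the rule of $v_1$ is $u\wedge\neg x_2$ or $u\vee\neg x_2$.

\subsection{Target Control of the T-Cell Receptor Network}
Consider the $37$-node model of \cite{klamt}, with the equations and numbering of \cite[Section VII]{zhu}, and regard all arcs as unsigned. Controlling a node means replacing its rule by a new input. For the whole state, \cite{zhu} reports a set of eleven controlled nodes. Take instead $T=\{1,5,22,23\}$, the four outputs AP1, CRE, NFAT and NFkB, and control nodes $25$ and $29$. Apart from the two generator arcs, the arcs on $T$-walks are
\begin{gather*}
25\to14\to2\to3\to22,\qquad 25\to7\to24\to13\to16\to23,\qquad 24\to33\to17\to18\to1,\\
29\to28\to21\to8\to9\to1,\qquad 8\to32\to6\to5.
\end{gather*}
The $T$-walks from node $25$ have lengths $4,5,6$, and those from node $29$ have lengths $5,6$. Every other listed node is reachable from one of these two, so it inherits the length condition. By Theorem \ref{thm-target}, all sixteen output patterns can be reached in seven steps, whatever the rules are.

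One controlled node is not enough. The cycle on $\{4,37\}$ with the path $37\to19\to12\to29\to28\to21\to8\to9\to1$ violates ({\bf T1}). So does the cycle on $\{10,26,20\}$ with the path $20\to31\to25\to14\to2\to3\to22$, and the two violations share no node.

\section{Conclusion}\label{sec-con}
The in-tree criterion of \cite{zhu} has been extended to arbitrary known signs for the whole state, and to arbitrary target sets for unknown signs. Both criteria are necessary and sufficient, take polynomial time, and give the least common control time when one exists. For time-invariant rules, the two extensions have no common polynomial-time generalization, since the combined problem is coNEXP-complete. The combined problem has a polynomial-time criterion when the control time is prescribed and all known switching sequences of admissible rules must be handled.

\section*{Appendix\\Proof of the Lower Bound in Theorem \ref{thm-hard}, Part 3)}
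\begin{proof}
Take an instance of Lemma \ref{lem-known}c). We use generators with inputs $g$, $e$ and $\omega=(p,p')\in\D^{2k}$. Let ${\rm In}(\omega)$ be the conjunction of the coordinates that are $1$ in the code word of $c_{\rm in}$. Put
\[
{\rm Clash}(\omega)=\bigvee\nolimits_i(p_i\wedge p_i'),\qquad
{\rm Step}(\omega,\tilde\omega)=\Theta^+(\omega,\tilde\omega)\wedge\bigwedge\nolimits_i(p_i\vee p_i'),
\]
where $\Theta^+$ equals $\Theta(c,\tilde c)$ on the code words of $c$ and $\tilde c$. Define
\begin{align*}
A(t)&=g(t)\vee{\rm In}(\omega(t))\vee\big[g(t-2)\wedge e(t-2)\wedge{\rm Step}(\omega(t-4),\omega(t))\big],\\
B(t)&=e(t)\wedge\big[g(t-2)\vee e(t-2)\vee{\rm Clash}(\omega(t-2))\big].
\end{align*}

The structure $H$ consists of the generators, locked modules for $A$ and $B$ with latencies $K$ and $K+1$, and two nodes $q',q$. Node $q'$ has an inhibiting arc from $q$ and an activating arc from the root of $A$. Node $q$ has activating arcs from $q'$ and from the root of $B$. Let $\hat A(t)$ and $\hat B(t)$ be the values of the roots at times $t+K$ and $t+K+1$, and put $Y(t)=x_q(t+K+2)$. Then
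\begin{equation}\label{rec}
Y(t)=\big(\neg Y(t-2)\circ_1\hat A(t)\big)\circ_2\hat B(t),\qquad\circ_1,\circ_2\in\{\wedge,\vee\}.
\end{equation}
Let $\Psi=\Psi_1\vee\Psi_2\vee\Psi_3$, where, with all arguments taken at $t$,
\[
\Psi_1=\hat B\wedge\neg Y,\qquad
\Psi_2=Y\wedge\neg\hat A\wedge\neg\hat B,\qquad
\Psi_3=Y\wedge\neg g\wedge\neg e\wedge[\omega=(c_{\rm fin},\neg c_{\rm fin})].
\]
After a common time shift by $K+2$, these arguments are signals.

\textbf{Step 1: alignability.} Constant inputs align the locking pairs. For the arguments of $\Psi$, duality lets us consider only $b=1$. If $\circ_1$ or $\circ_2$ is $\vee$, the all-one input works.

Otherwise $Y(t)=\neg Y(t-2)\wedge C(t)$, where $C=\hat A\wedge\hat B$. For $t\ge4$, $C(t)$ is a fixed function of the input vectors at times $t,t-2,t-4$. It is $0$ when they are all zero and $1$ when they are all one. Let $t\ge6$, and consider the input that is all zero before time $t-2i$ and all one from then on. Take the least $i\in\{0,1,2\}$ for which this gives $C(t)=1$. Then $C(t-2)=0$: by minimality if $i>0$, and because its inputs are all zero if $i=0$. So $Y(t-2)=0$ and $Y(t)=1$, and all arguments of $\Psi$ equal $1$ at $t$.

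Thus Lemma \ref{lem-forbid} applies. We show that the system it produces is solvable exactly when $c_{\rm fin}$ is not reachable from $c_{\rm in}$.

\textbf{Step 2: the unreachable case.} Use the intended connectives in both modules, and $(\circ_1,\circ_2)=(\wedge,\vee)$. Start anywhere and apply zero inputs at times $0,\dots,3$. We show that $\Psi(t)$ is false for all $t\ge4$ and all later inputs. The state at time $4$ is then the required initial state. By (\ref{rec}), $\Psi_1$ and $\Psi_2$ are false.

Call $t$ \emph{marked} if $Y(t)=1$, $g(t)=e(t)=0$ and $\omega(t)$ is a code word. A marked time is at least $4$. We prove by induction that, at a marked time, $\omega(t)$ encodes a vertex reachable from $c_{\rm in}$. Since $B(t)=0$, we have $Y(t-2)=0$ and $A(t)=1$. If ${\rm In}(\omega(t))=1$, then $\omega(t)$ encodes $c_{\rm in}$.

Otherwise $g(t-2)=e(t-2)=1$ and ${\rm Step}(\omega(t-4),\omega(t))=1$. Then $t-2\ge4$ and $A(t-2)=1$. So $Y(t-2)=0$ gives $Y(t-4)=1$ and $B(t-2)=0$. The latter gives $g(t-4)=e(t-4)={\rm Clash}(\omega(t-4))=0$. Together with ${\rm Step}=1$, this shows that $t-4$ is marked and that the vertices encoded at times $t-4$ and $t$ form an arc. The induction is complete, so $\Psi_3$ is false as well.

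\textbf{Step 3: the reachable case.} Suppose that a solution exists. By locking, $\hat A=A$ and $\hat B=B$ from some time on, for all inputs.

Hold $e=1$ and all other inputs at $0$, so that $A=0$ and $B=1$. If $\circ_2=\wedge$, then by (\ref{rec}) the values $Y(t-2)$ and $Y(t)$ are not both $1$, and $\Psi_1$ holds at arbitrarily late times. Hence $\circ_2=\vee$. Next hold all inputs at $0$, so that $A=B=0$. If $\circ_1=\vee$, then $Y(t)=\neg Y(t-2)$, and $\Psi_2$ holds at arbitrarily late times. Hence $\circ_1=\wedge$.

Let $c_{\rm in}=c_0,\dots,c_m=c_{\rm fin}$ be a path, and let $s$ be arbitrarily large. Let $\omega(s+4i)$ be the code word of $c_i$ for $i\le m$. Let $g=e=1$ at times $s+4i+2$ for $i<m$, and let all other inputs be $0$. Then $Y(s-2)=0$ and $Y(s)=1$. If $Y(s+4i)=1$ with $i<m$, then $B(s+4i+2)=0$ gives $Y(s+4i+2)=0$, and $A(s+4i+4)=1$ gives $Y(s+4i+4)=1$. So $\Psi_3$ holds at time $s+4m$, a contradiction.

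Lemma \ref{lem-two} now gives a structure with two targets, in-degree at most two, one cycle and one inhibiting arc, all other arcs being activating. It is structurally $T$-controllable exactly when $c_{\rm fin}$ is reachable from $c_{\rm in}$.
\end{proof}

\end{document}
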